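# The Sharp Width for Geometric Initialization of Neural Distance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural implicit surfaces are commonly trained from the geometric initialization of Atzmon and Lipman, under which a ReLU network imitates the signed distance to a sphere. Its justification is a law of large numbers at one input and a fixed depth. It gives no rate and does not concern the gradient, which carries the surface normals and the eikonal equation.

We determine the worst-case error of this gradient up to absolute constants. With $L$ hidden layers of width $n$ on $\mathbb R^d$, the error has order $\sqrt{dL\log(eL)/n}$ whenever this quantity is small, and it is bounded away from zero otherwise. Thus width of order $dL\log(eL)/\varepsilon^2$ is necessary and sufficient for accuracy $\varepsilon$.

We also strengthen the plane reproduction theorem of the same paper. Under a spread condition on the point cloud, the planar critical point is a strict local minimum in dimensions two and three. It can be a saddle in every higher dimension.

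## 1. Introduction

An implicit neural representation describes a surface as the zero set of a network $f:\mathbb R^d\to\mathbb R$. Sign Agnostic Learning (SAL) [1] fits $|f|$ to the unsigned distance from raw data. The loss cannot see the sign of $f$, so the sign must come from the initial weights. Theorem 1 of [1] supplies random weights with
$$f(x)\approx\varphi(\|x\|-r),$$
where $\varphi$ is the output non-linearity. The approximation is proved for a fixed $x$ as the width tends to infinity.

Later losses involve $\nabla f$ [2, 3], and one would like the initial network to resemble a distance function to first order, everywhere. This is harder than controlling values. The gradient jumps between activation regions, and every region must be controlled, however small.

In this paper we find the width at which this happens, with matching bounds in dimension, depth and accuracy (Theorem 1). We then turn to the other guarantee of [1], that planar data produce a planar critical point, and study whether this point is stable (Theorem 3).

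## 2. Previous work

### 2.1 Random ReLU networks

**Fixed inputs.** The hidden layers in [1] follow the scaling of He et al. [4]. Arpit and Bengio [5] study norm preservation at finite width. Hanin and Nica [6] describe the Jacobian at a fixed input through matrix products with independent masks, and identify $L/n$ as the parameter governing its fluctuations.

**All inputs.** Hand and Voroninski [7] control masked weight matrices uniformly when the layers expand. Cocola [8] removes expansion by working on the subspaces reached by earlier layers, an idea we use below. His condition gives accuracy $\varepsilon$ *per layer* at width $\mathrm{poly}(1/\varepsilon)\,dL\log(en/d)$, and adding the errors over the layers costs further powers of $L$. Matzberger and Prochno [9] use it for input recovery at width of order $dL^3\log(eL)$.

The closest work is by Dirksen et al. [10]. For a Gaussian output layer, they prove that the Lipschitz constant has order $\sqrt{d\log(eL)}$ when $n\gtrsim dL^6\log(eL)$. We follow their plan of chaining for the upper bound and Sudakov minoration for the lower bound. Our quantity is different: it is a finite-width error that builds up over all layers, and we must follow it down to width $dL\log(eL)$.

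### 2.2 Plane reproduction

Theorem 3 of [1] gives a critical point without determining its type. Gropp et al. [2] prove convergence to the plane for a linear model with a different, eikonal loss. Atzmon and Lipman [3] prove a minimal length property for the SAL loss restricted to curves joining two points.

## 3. Sign agnostic learning

**Loss.** Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a finite point cloud and let $h(z)=\operatorname{dist}(z,\mathcal X)$. Draw $(x,\sigma)$ from a finitely supported distribution on $\mathcal X\times(0,\infty)$, and then draw $z\sim\mathcal N(x,\sigma^2I)$. The SAL loss with Euclidean distance and exponent one is
$$\operatorname{loss}(f)=\mathbb E\,\big||f(z)|-h(z)\big|.\tag{1}$$

**Neural architecture.** Let $\nu$ be the ReLU. Let $W_1\in\mathbb R^{n\times d}$ and $W_2,\dots,W_L\in\mathbb R^{n\times n}$ have independent centered Gaussian entries of variance $2/n$. The initialization of [1] is $f=\varphi(F-r)$, where
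$$g_0(x)=x,\qquad g_k(x)=\nu(W_kg_{k-1}(x)),\qquad F(x)=\sqrt{\pi/n}\;\mathbf 1^Tg_L(x).$$
Here $r>0$, and $\varphi$ is odd, strictly increasing and Lipschitz.

## 4. Geometric network initialization

Define
$$\mathcal E=\operatorname*{ess\,sup}_{x\in\mathbb R^d}\Big\|\nabla F(x)-\frac{x}{\|x\|}\Big\|=\operatorname{Lip}(F-\|\cdot\|),\qquad \Lambda=d\log(eL).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge2$ and $L,n\ge1$.*

*(i) If $0<\delta<1$ and $n\ge CL(\Lambda+\log(1/\delta))$, then with probability at least $1-\delta$,*
$$\mathcal E\le C\sqrt{L(\Lambda+\log(1/\delta))/n}.$$

*(ii) With probability at least $0.9$,*
$$\mathcal E\ge c\min\big\{1,\sqrt{L\Lambda/n}\big\}.$$

For $\varepsilon<c$, the least width giving $\mathcal E\le\varepsilon$ with probability $1/2$ is therefore $\Theta(dL\log(eL)/\varepsilon^2)$. In particular, even in the plane, no width proportional to the depth keeps the gradient error small as $L\to\infty$.

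**Corollary 2.** *Suppose $\mathcal E\le\varepsilon<1$. Then, for all $x$ and $r$,*
$$|f(x)-\varphi(\|x\|-r)|\le\operatorname{Lip}(\varphi)\,\varepsilon\|x\|,$$
*and $|\|\nabla F\|-1|\le\varepsilon$ almost everywhere. The zero set of $f$ is a radial graph over the sphere, with radii between $r/(1+\varepsilon)$ and $r/(1-\varepsilon)$. Its facet normals are within angle $\arcsin\varepsilon$ of the radial direction.*

Indeed, $F(0)=0$ gives $|F(x)-\|x\||\le\varepsilon\|x\|$. By homogeneity, the zero set is $\{rx/F(x):\|x\|=1\}$. The remaining claims follow from the definition of $\mathcal E$.

Theorem 1 is proved in the appendix. For (i), a sign symmetry transfers a martingale estimate from one input to all activation regions. This loses a logarithm of the width, which chaining removes. For (ii), we show that inputs at distance $1/L$ have well separated Jacobians by the middle layer. The remaining layers then have $L^{\Omega(d)}$ distinct opportunities to produce a large error.

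## 5. Properties: stability of plane reproduction

Suppose $\mathcal X$ lies in a hyperplane $\mathcal P$. Write $z=(y,t)$, with $y\in\mathcal P$ and $t$ the signed distance to $\mathcal P$. A linear model has the form $f=\alpha t+u(y)$ with $u$ affine, and it reproduces $\mathcal P$ when $u=0$ and $\alpha\neq0$.

Call the data *spread* if
$$\mathbb E[u(x)^2/\sigma]\ge\|\nabla u\|^2\,\mathbb E\sigma\quad\text{for every affine }u:\mathcal P\to\mathbb R.$$
For constant $\sigma$, this says that the covariance of the cloud within $\mathcal P$ is at least $\sigma^2I$. Holes, clusters and isolated points are allowed.

**Theorem 3.** *Consider the loss (1) on affine functions. There is exactly one $\alpha>0$ for which $f=\alpha t$ is critical, and the loss is $C^2$ near this point.*

*(i) If $d\le3$ and the data are spread, the Hessian there is positive definite. Hence the plane is a strict local minimum, and gradient descent with small steps, started nearby, converges to it linearly.*

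*(ii) For every $d\ge4$ there is a spread point cloud, with uniform weights and $\sigma=1$, for which the Hessian is indefinite.*

## 6. Conclusions

Geometric initialization gives a distance function to first-order accuracy $\varepsilon$ exactly when the width is at least of order $dL\log(eL)/\varepsilon^2$. For spread data, the planar critical point of SAL is always stable exactly in dimensions up to three.

Theorem 1 treats ReLU layers of equal width without skip connections. Theorem 3 is local and concerns the linear model, and we do not know whether its spread condition can be dropped in $\mathbb R^3$.

## References

[1] M. Atzmon, Y. Lipman. SAL: Sign agnostic learning of shapes from raw data. arXiv:1911.10414.

[2] A. Gropp, L. Yariv, N. Haim, M. Atzmon, Y. Lipman. Implicit geometric regularization for learning shapes. arXiv:2002.10099.

[3] M. Atzmon, Y. Lipman. SALD: Sign agnostic learning with derivatives. arXiv:2006.05400.

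[4] K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.

[5] D. Arpit, Y. Bengio. The benefits of over-parameterization at initialization in deep ReLU networks. arXiv:1901.03611.

[6] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.

[7] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. IEEE Trans. Inf. Theory 66, 401–418.

[8] J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599.

[9] S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.

[10] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[11] J. G. Wendel. A problem in geometric probability. Math. Scand., 1962.

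[12] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[13] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

[14] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

## Appendix: Proofs

### A.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. Write the rows of $W_k$ as $\sqrt{2/n}\,w_{k,i}$. Let $P_n^k$ be the average over $w_{k,1},\dots,w_{k,n}$, and let $P$ be expectation over a standard Gaussian $w$. Put
$$\zeta^p_{a,b}(w)=1\{w\cdot a>0\}(w\cdot b)^p.$$
For a unit vector $a$,
$$\sqrt{2\pi}\,P\zeta^1_{a,b}=a\cdot b,\qquad 2P[1\{w\cdot a>0\}ww^T]=I.\tag{2}$$

Let $D_k(x)=\operatorname{diag}1\{W_kg_{k-1}(x)>0\}$, $J_0=I$ and $J_k(x)=D_k(x)W_kJ_{k-1}(x)$. Then $g_k(x)=J_k(x)x$. For $x\ne0$, $g_k(x)=0$ forces $J_k(x)=0$. Call $x$ *regular* if none of its preactivations vanishes. For unit vectors $x,v$, set
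$$a_k=g_k(x)/\|g_k(x)\|,\qquad b_k=J_k(x)v.$$
Near a regular point $F$ is linear, and
$$\nabla F(x)\cdot v=\sqrt{2\pi}\,P_n^L\zeta^1_{a_{L-1},b_{L-1}}.\tag{3}$$

We use Bernstein's inequality in the following form. Suppose $M_0=0$ and, given the past, each $M_k-M_{k-1}$ is an average of $n$ independent centered variables of sub-exponential ($\psi_1$) norm at most $C$. Then
$$\Pr\big(\max_{k\le L}|M_k|\ge\varepsilon\big)\le2e^{-c\varepsilon^2n/L}\qquad(0<\varepsilon\le1).\tag{4}$$
This follows from the maximal inequality for the supermartingales $\exp(\pm\theta nM_k-C\theta^2nk)$, with $\theta=c\varepsilon/L$.

By (2), $\|b_k\|^2-1$ is a martingale. Stopping it when its absolute value reaches $\varepsilon$ shows that it satisfies (4). The same holds if the masks $D_k(x)$ are replaced by diagonal matrices of independent fair bits.

### A.2 Proof of Theorem 1(i)

It suffices to show that $n\ge CL\Lambda$ implies $\mathcal E\le C\sqrt{L\Lambda/n}$ with probability $1-Ce^{-\Lambda}$. For general $\delta$, apply this in dimension $d+\lceil\log(C/\delta)/\log(eL)\rceil$ and restrict the network to $\mathbb R^d$. The restriction has the correct law and cannot increase $\mathcal E$.

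For a sequence $D=(D_1,\dots,D_k)$ of diagonal $0/1$ matrices, put $J_j^D=D_jW_j\cdots D_1W_1$. Call $D$ *realized* if some input has these masks and no zero preactivation in the first $k$ layers. Set
$$S=(enL/d)^d,\qquad V=6\log S,$$
so that $S\ge e^\Lambda\ge L$. The first lemma adapts Wendel's sign-flipping argument [11].

**Lemma 4.** *If $n\ge CLV$, then with probability at least $1-2e^{-\Lambda}$ the following holds for every $k\le L$. At most $e^{V/2}$ sequences of length $k$ are realized, and each satisfies*
$$\|(J_k^D)^TJ_k^D-I\|\le C\sqrt{LV/n}\le\tfrac12.$$

*Proof.* Fix $D$ and let $G^D=(J_k^D)^TJ_k^D$. The sequence $D$ is realized exactly when the $nk$ linear forms $x\mapsto(W_jJ_{j-1}^Dx)_i$ attain the strict sign vector prescribed by $D$. These forms attain at most $\sum_{i\le d}\binom{nL}{i}\le S$ strict sign vectors.

For diagonal sign matrices $\Sigma_1,\dots,\Sigma_k$ and $\Sigma_0=I$, replace $W_j$ by $\Sigma_jW_j\Sigma_{j-1}$. This preserves the law of the weights, leaves $G^D$ unchanged, and multiplies each form by its own sign. At most $S$ of the $2^{nk}$ choices make $D$ realized. Thus, for every Borel set $B$,
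$$\Pr(D\text{ realized},\ G^D\in B)\le S\,2^{-nk}\Pr(G^D\in B).$$
Summing over $D$ gives
$$\mathbb E\,\#\{D\text{ realized}:G^D\in B\}\le S\Pr(G^{\tilde D}\in B),$$
where $\tilde D$ consists of independent fair bits.

Taking all matrices for $B$ shows that more than $S^3$ sequences are realized with probability at most $S^{-2}$. Next, (4) and a $1/4$-net of the sphere give
$$\Pr(\|G^{\tilde D}-I\|>2\varepsilon)\le2\cdot9^de^{-c\varepsilon^2n/L}\le S^{-3}$$
for $\varepsilon=C\sqrt{LV/n}$. Sum the failure probabilities over $k$. ∎

On this event the realized Jacobians are injective. By induction on the layer, almost surely, almost every input is regular, and so is every point of a prescribed finite subset of the sphere.

**Lemma 5.** *Let $1\le V\le n$ and $\lambda=\log(en/V)$. Fix at most $e^V$ subspaces of dimension at most $V$. Let $\Xi$ consist of the functions $\zeta^p_{a,b}-\zeta^p_{a',b'}$ and their absolute values, where $p\in\{1,2\}$, the four vectors lie in one of the subspaces, and $\|b\|,\|b'\|\le2$. With probability at least $1-Ce^{-V}$, the average $P_n$ over $n$ independent standard Gaussians satisfies*
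$$|(P_n-P)\xi|\le C\lambda^2\Big(\sqrt{P|\xi|\cdot V/n}+V/n\Big)\quad\text{for all }\xi\in\Xi.$$

*Proof.* We use two standard results.

- By Warren's bound [12], $m\ge q$ polynomials of degree at most two in $q$ variables have at most $(Cm/q)^q$ sign vectors.
- Suppose a class of sets cuts out at most $e^B$ subsets from any $2n$ points. The relative Vapnik–Chervonenkis inequality [13, Theorem 5.1] gives, with probability $1-e^{-V}$, that $|P_nA-PA|\le\sqrt{\mu PA}+\mu$ throughout the class, where $\mu=C(B+V)/n$.

For a fixed subspace, membership of a point in $\{\pm\xi>s\}$ is decided by boundedly many quadratics in at most $4V+1$ parameters. So the inequality holds for all these sets with $\mu=CV\lambda/n$. Integrating over $0\le s\le T=C\lambda$ bounds the deviation of $\xi$, truncated at $\pm T$, by $2\sqrt{T\mu P|\xi|}+2T\mu$.

The functions $\xi$ have bounded $\psi_1$ norm, so we can choose $T$ with $P[(1+|\xi|)1\{|\xi|>T\}]\le V/n$. Then at most $m=\min\{n,\lceil3\mu n\rceil\}$ sample points have $|\xi|>T$.

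Note that $m\ge V$. There are at most $e^{2m\lambda}$ choices of a subspace and a set $I$ of $m$ indices. The Gaussian operator norm bound and a union bound give $\sum_{i\in I}(w_i\cdot b)^2\le Cm\lambda$ for all choices and all admissible $b$, with probability $1-e^{-V}$. Since $|\xi|\le2+(w\cdot b)^2+(w\cdot b')^2$, truncation changes $P_n\xi$ by at most $Cm\lambda/n\le C\lambda^2V/n$. ∎

We check $n\ge CLV$ in each of the two cases below. Apply Lemma 5 to each layer $k$, conditionally on the earlier ones, with the subspaces $\operatorname{range}J_{k-1}^D+\operatorname{range}J_{k-1}^{D'}$ for realized $D,D'$. With probability $1-Ce^{-\Lambda}$, the conclusions of both lemmas hold at all layers. All deviations in Lemma 5 are then at most
$$\omega=C\lambda^2\sqrt{V/n}.$$

For a pair $t=(x,v)$ of unit vectors with $x$ regular, define
$$Z(t)=\|b_{L-1}\|^2-1=2\sum_{k=1}^{L-1}(P_n^k-P)\zeta^2_{a_{k-1},b_{k-1}},\qquad Y(t)=(P_n^L-P)\zeta^1_{a_{L-1},b_{L-1}}.$$
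With $G=J_{L-1}(x)^TJ_{L-1}(x)$, we have $a_{L-1}\cdot b_{L-1}=x^TGv/\sqrt{x^TGx}$ and $\|G-I\|\le\sup|Z|\le1/2$. Hence (2) and (3) give
$$\mathcal E\le C\sup|Z|+C\sup|Y|.\tag{5}$$

Let $K$ be a large absolute constant, chosen in Case 2.

**Case 1: $n/d\le K(eL)^{48}$.** Here $V\le C\Lambda$, so $n\ge CLV$. Also $\lambda^2\le C\log^2(eL)\le C\sqrt L$. Lemma 4 and $|Y|\le\omega$ bound (5) by $C\sqrt{L\Lambda/n}$.

**Case 2: $\gamma:=d/n<K^{-1}(eL)^{-48}$.** Now
$$L\le\gamma^{-1/48},\qquad V/n\le C\gamma\log(1/\gamma),\qquad\lambda\le C\log(1/\gamma).$$
For large $K$ we therefore have $n\ge CLV$, $\omega\le\gamma^{1/4}$ and $L\omega\le1$.

Consider two pairs with $x,x'$ regular and $\max\{\|x-x'\|,\|v-v'\|\}\le\eta$, where $\gamma\le\eta\le1$. Each $g_k$ is $2$-Lipschitz and has norm at least $1/2$ on the sphere. Thus $\|a_k-a_k'\|\le8\eta$, and a Gaussian hyperplane separates $a_k$ from $a_k'$ with probability at most $C\eta$. Write
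$$J_k(x)-J_k(x')=D_k(x)W_k\big(J_{k-1}(x)-J_{k-1}(x')\big)+\big(D_k(x)-D_k(x')\big)W_kJ_{k-1}(x').$$
By Lemma 5, $D_k(x)W_k$ has norm at most $1+\omega$ on the sum of the two ranges. By Lemma 5 and Cauchy–Schwarz, the last term has squared norm at most $C(\sqrt\eta+\omega)\le C\eta^{1/4}$. Induction gives $\|J_k(x)-J_k(x')\|\le CL\eta^{1/8}$. Consequently,
$$\|\zeta^p_{a_k,b_k}-\zeta^p_{a_k',b_k'}\|_{L^2(P)}\le CL\eta^{1/8}\qquad(p=1,2).\tag{6}$$

Let $\eta_i=2^{-i}(eL)^{-24}$ for $0\le i\le I$, where $\gamma\le\eta_I<2\gamma$. Fix $\eta_i$-nets $T_i$ of the pairs of unit vectors, with $\log|T_i|\le C(i+1)\Lambda$. Given $t$, choose approximations $t_i\in T_i$. We estimate $Z$ and $Y$ along the chain $t_0,\dots,t_I,t$.

*The first point.* By (4), Bernstein's inequality in the last layer, and a union bound, $|Z|+|Y|\le C\sqrt{L\Lambda/n}$ on $T_0$ with probability $1-Ce^{-\Lambda}$.

*The links between nets.* For the link $(t_i,t_{i+1})$ at any layer, the difference $\xi$ in (6) has $L^2$ norm at most $s_i=CL^{-2}2^{-i/8}$ and bounded $\psi_1$ norm. Both properties depend only on earlier layers, so we may condition on them. Cauchy–Schwarz gives $P|\xi|^q\le s_iC^qq!$ for $q\ge2$. By Bernstein's inequality,
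$$|(P_n^k-P)\xi|\le C\big(\sqrt{s_iu_i/n}+u_i/n\big)$$
except with probability $2e^{-u_i}$. Taking $u_i=C(i+1)\Lambda$ covers all links and layers, with total failure probability $Ce^{-\Lambda}$. The sum along a chain, over all layers, is at most
$$C\sqrt{\Lambda/n}\sum_i2^{-i/16}\sqrt{i+1}+CL(I+1)^2\Lambda/n\le C\sqrt{\Lambda/n}.$$
Here the second term is at most $C\gamma^{47/48}\log^3(1/\gamma)\le C\sqrt\gamma$.

*The last link.* By Lemma 5 and (6), passing from $t_I$ to $t$ costs in total at most
$$CL\lambda^2\Big(\sqrt{L\gamma^{1/8}V/n}+V/n\Big)\le C\gamma^{17/32}\log^3(1/\gamma)\le C\sqrt{\Lambda/n}.$$

Inserting the three bounds in (5) completes the proof. ∎

### A.3 Proof of Theorem 1(ii)

A single input gives the bound without the logarithm.

**Lemma 6.** *With probability at least $0.9$, $\mathcal E\ge c\min\{1,\sqrt{dL/n}\}$.*

*Proof.* Fix a unit vector $x$. If $F(x)<1/2$, then $\mathcal E\ge1/2$. Otherwise all $g_k=g_k(x)$ are nonzero, and $x$ is almost surely regular.

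Let $q_k$ be the gradient of $F$ with respect to the preactivations of layer $k$. Then $q_k=D_kW_{k+1}^Tq_{k+1}$, and $q_k\cdot g_k=F(x)$ by homogeneity. Given all preactivations at $x$, the restrictions of $W_{k+1}$ to $g_k^\perp$ remain independent Gaussian matrices. If $n_k$ neurons of layer $k$ are active, it follows that
$$\|q_k\|^2=\frac{F(x)^2}{\|g_k\|^2}+X_k\|q_{k+1}\|^2\quad(k<L),\qquad\|q_L\|^2\ge\frac{F(x)^2}{\|g_L\|^2},$$
with conditionally independent $X_k\sim\frac2n\chi^2_{n_k-1}$.

Until a layer vanishes, the $n_k$ are independent Binomial$(n,1/2)$ variables. If some layer vanishes, complete the sequence $n_k$ and define all $X_k\sim\frac2n\chi^2_{(n_k-1)_+}$ using fresh randomness. Then the $X_k$ are i.i.d., with $|\mathbb EX_k-1|\le2/n$ and $\operatorname{Var}X_k\le C/n$.

Put $m=\min\{L,\lceil cn\rceil\}$ with $c$ small. Kolmogorov's inequality for the products divided by their means gives $X_1\cdots X_{k-1}\ge1/2$ for all $k\le m$, with probability $0.99$. Doob's inequality gives $\max_k\|g_k\|^2\le100$ with probability $0.99$. On these events $\|q_1\|^2\ge m/800$.

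The component of $\nabla F(x)$ orthogonal to $x$ has squared norm $\frac2n\|q_1\|^2\chi^2_{d-1}$, and $\chi^2_{d-1}\ge cd$ with probability $0.99$. Thus $\mathcal E^2\ge cdm/n$. ∎

For many inputs we need a Sudakov-type estimate. Its proof uses the log-sum-exp potential, familiar from exponential weights and from [14].

**Lemma 7.** *Let $z_0=0,z_1,\dots,z_N$ be a martingale in $\mathbb R^M$ whose increments $\xi$ have coordinates of conditional $\psi_1$ norm at most $K$. Call a step separated if, conditionally on the past, $\mathbb E(\xi_s-\xi_t)^2\ge\mu$ for all $s\ne t$. Put $H=\log M$. There are $c',C'>0$, depending only on $K,\mu$, with the following property. If $C'\le H\le c'N$, then with probability at least $0.99$, either fewer than $N/4$ steps are separated or $\max_tz_N(t)\ge c'\sqrt{NH}$.*

*Proof.* Constants here depend on $K,\mu$. Put $\beta=\sqrt{H/N}$, $\Psi(z)=\beta^{-1}\log\sum_te^{\beta z(t)}$ and $p=\nabla\Psi$. For $0\le\theta\le1$, Jensen's inequality gives
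$$p_t(z+\theta\xi)\le p_t(z)e^{\beta|\xi_t|}\sum_sp_s(z)e^{\beta|\xi_s|}.$$
The first and third derivatives of $\theta\mapsto\Psi(z+\theta\xi)$ are bounded by $\sum_tp_t(z+\theta\xi)|\xi_t|$ and $8\beta^2\sum_tp_t(z+\theta\xi)|\xi_t|^3$, respectively. Since $\beta$ is small, Hölder's inequality and Taylor's formula give, conditionally on the past,
$$\mathbb E(\Delta\Psi)^2\le C,\qquad\mathbb E\,\Delta\Psi\ge\frac\beta4\sum_{s,t}p_sp_t\,\mathbb E(\xi_s-\xi_t)^2-C\beta^2.$$
The drift is always nonnegative, by convexity. It is at least $c\beta$ at a separated step with $\max_tp_t\le1/2$. By Kolmogorov's inequality, the martingale part of $\Psi(z_j)$ stays within $C\sqrt N$ of zero with probability $0.995$. Note that $\Psi(0)=H/\beta$.

If $\max_tp_t\le1/2$ throughout and at least $N/4$ steps are separated, then
$$\max_tz_N(t)\ge\Psi(z_N)-H/\beta\ge c\beta N-C\sqrt N.$$
If instead some $p_t$ exceeds $1/2$, then at the first such time $j$,
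$$z_j(t)=\Psi(z_j)+\beta^{-1}\log p_t\ge(H-\log2)/\beta-C\sqrt N.$$
By Chebyshev's inequality, this coordinate then loses at most $C\sqrt N$ by time $N$, with conditional probability $0.995$. Since $\beta N=H/\beta=\sqrt{NH}$ and $H$ is large, both cases give the claim. ∎

**Test points.** We choose absolute constants in this order: $c_1$ small, $\varepsilon$ small, $c_2$ small, $L_0$ large. If $L\le L_0$ or $n\le L_0L$, Lemma 6 proves (ii). Otherwise put
$$M=\lfloor\exp(c_2\min\{\Lambda,n/L\})\rfloor,\qquad H=\log M.$$
Choose $M$ unit vectors with mutual distances in $[1/L,c_1]$. They exist because a ball of radius $c_1/4$ in $\mathbb R^{d-1}$ contains a $1/L$-separated set of size at least $(c_1L/4)^{d-1}\ge e^{\Lambda/4}$, which can be lifted to the sphere.

For each test point $x$, fix a unit vector $v\perp x$. Primes refer to a second test point. Write $\rho=\|x-x'\|$, and let $\theta_k$ be the angle between $g_k$ and $g_k'$. We have $\theta_k\le\pi/2$, since the inputs are close and hidden activations are nonnegative.

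**Drifts.** Omit the index $k$. Let $e_\pm$ be unit vectors along $a\pm a'$, and put $b_\pm=b\cdot e_\pm$. The Gaussian identity used in [7] reads
$$2P[1\{w\cdot a>0,\ w\cdot a'>0\}ww^T]=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi(e_+e_+^T-e_-e_-^T),$$
where the last term is zero if $\theta=0$. It gives the conditional drifts over one layer:
$$\mathbb E\,\Delta\|g-g'\|^2=-\tfrac2\pi\|g\|\|g'\|(\sin\theta-\theta\cos\theta)\le0,\tag{7}$$
$$\mathbb E\,\Delta\|b-b'\|^2=\tfrac2\pi\big[\theta\,b\cdot b'+\sin\theta\,(b_-b'_--b_+b'_+)\big].\tag{8}$$

For all test points and pairs, consider the six processes
$$\|g_k\|^2,\quad\|b_k\|^2,\quad g_k\cdot b_k,\quad\frac{\|g_k\|^2-\|g_k'\|^2}\rho,\quad\frac{\|g_k-g_k'\|^2}{\rho^2},\quad B_k:=\|b_k-b_k'\|^2.$$
The first four are martingales by (2). Let $\tau$ be the first layer at which the martingale part of one of these processes, started at zero, exceeds $\varepsilon$ in absolute value.

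For $k<\tau$, the first four are within $\varepsilon$ of $1,1,0,0$, and the fifth is at most $1+\varepsilon$ by (7). Since $\nu$ is $1$-Lipschitz, the summands of all six processes in the next layer have bounded $\psi_1$ norm. So (4) gives
$$\Pr(\tau<L)\le12M^2e^{-c\varepsilon^2n/L}\le0.01.$$

**The angle persists.** For $k<\tau$ we have $|\|g_k\|-\|g_k'\||\le\varepsilon\rho$ and
$$\|g_k-g_k'\|^2=(\|g_k\|-\|g_k'\|)^2+4\|g_k\|\|g_k'\|\sin^2(\theta_k/2).$$
In particular $\theta_k\le C\rho$. The drift (7) is then at least $-C\rho^3$, so $\|g_k-g_k'\|^2\ge(1-\varepsilon-Ck\rho)\rho^2$. It follows that
$$\theta_k\ge\rho/2\qquad\text{for }k\le c_1/\rho,\ k<\tau.\tag{9}$$

**The derivatives separate.** Before $\tau$, the drift (8) has absolute value at most $C\theta\le Cc_1$. If also $B_k\le1/100$, then
$$b\cdot b'\ge0.99,\qquad b_-b_-'\ge-B_k/4,\qquad|b_+|,|b_+'|\le0.1.$$
The last bound uses $|b\cdot a|\le2\varepsilon$, $|b\cdot a'|\le2\varepsilon+0.1$ and $\|a+a'\|\ge\sqrt2$. In this case the drift (8) is at least $\theta/2$.

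We claim that
$$B_k\ge c_1/8\qquad\text{for }L/2\le k<\tau.\tag{10}$$
If $B_j>1/100$ for some $j<k$, start from the last such $j$ to obtain $B_k\ge1/100-Cc_1-2\varepsilon$. Otherwise all earlier drifts are nonnegative. Since $c_1/\rho\le c_1L<k$, (9) shows that they sum to at least $c_1/4$, so $B_k\ge c_1/4-\varepsilon$. Either bound implies (10).

**Conclusion.** Reveal the $N=n(L-1)$ rows of $W_1,\dots,W_{L-1}$ one at a time. Define a martingale indexed by the test points as follows. A normalized row $w$ of layer $k+1$ contributes
$$\xi=2\nu(w\cdot g_k)(w\cdot b_k)-g_k\cdot b_k$$
if $k<\tau$, and zero otherwise. The increments have bounded $\psi_1$ norm. On $\{\tau\ge L\}$, the final value is $n\,g_{L-1}\cdot b_{L-1}$.

For $k<\tau$,
$$P[\xi w]=P\big[|w\cdot g_k|(w\cdot b_k)w\big]=\sqrt{2/\pi}\,\|g_k\|\big(b_k+(a_k\cdot b_k)a_k\big),$$
which is within $C\varepsilon$ of $\sqrt{2/\pi}\,b_k$. Bessel's inequality and (10) give $P(\xi-\xi')^2\ge c_1/16$ for $L/2\le k<\tau$. Thus, on $\{\tau\ge L\}$, at least $N/4$ steps are separated.

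For large $L_0$, Lemma 7 applies. With probability $0.98$, we have $\tau\ge L$ and some test point satisfies
$$a_{L-1}\cdot b_{L-1}\ge c\sqrt{LH/n}.$$
Choose such a point before revealing $W_L$. It is almost surely regular. By (2) and (3), $\nabla F(x)\cdot v$ has conditional mean $a_{L-1}\cdot b_{L-1}$ and variance at most $C/n$. Since $LH$ is large and $x\cdot v=0$, Chebyshev's inequality gives, with total probability at least $0.9$,
$$\mathcal E\ge\nabla F(x)\cdot v\ge c\sqrt{LH/n}\ge c\min\{1,\sqrt{L\Lambda/n}\}.\qquad∎$$

### A.4 Proof of Theorem 3

In this proof $\rho=\operatorname{dist}(y,\mathcal X)$, which is positive almost surely, and $h=\sqrt{t^2+\rho^2}$. As in [1], reflection in $\mathcal P$ shows that $\operatorname{loss}(\alpha t+u)$ is even in $u$.

**The critical point.** For $0<\alpha\le1$ we have $\operatorname{loss}(\alpha t)=\mathbb Eh-\alpha\mathbb E|t|$, so no such $\alpha$ is critical. For $\alpha>1$, write
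$$\operatorname{loss}(f)=2\mathbb E(f-h)_++2\mathbb E(-f-h)_+-\mathbb E|f|+\mathbb Eh.\tag{11}$$
For fixed $y$, each of $f-h$, $-f-h$ and $f$ is monotone in $t$, with slope at least $\alpha-1$ in absolute value. The Gaussian integrals in $t$ are therefore $C^2$ in $(\alpha,u(y))$, with second derivatives bounded uniformly in $y$ and $u(y)$, and locally uniformly in $\alpha$. By dominated convergence, the loss is $C^2$ on $\{\alpha>1\}$.

With $\kappa=\alpha^2-1$,
$$\frac d{d\alpha}\operatorname{loss}(\alpha t)=\sqrt{2/\pi}\;\mathbb E\big[\sigma\big(2e^{-\rho^2/(2\kappa\sigma^2)}-1\big)\big].\tag{12}$$
This has positive derivative, is negative as $\kappa\to0$, and is positive as $\kappa\to\infty$. So it has exactly one zero. By evenness, the gradient in $u$ and the mixed second derivatives vanish at $u=0$. It remains to study the second derivative in a direction $u$.

**The Hessian.** At $f=\alpha t$, the first two terms of (11) have their kinks at $t=\pm\rho/\sqrt\kappa$, where the slope has absolute value $\kappa/\alpha$. The third has its kink at $t=0$, with slope $\alpha$. The second derivative in direction $u$ is therefore $\alpha^{-1}\sqrt{2/\pi}\,Q(u)$, where
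$$Q(u)=\mathbb E\Big[\frac{u(y)^2}\sigma\Big(\frac2{R^2}e^{-\rho^2/(2\kappa\sigma^2)}-1\Big)\Big],\qquad R=\frac{\sqrt\kappa}\alpha\in(0,1).$$
Given $(x,\sigma)$, a Gaussian integral over $\mathcal P$ gives
$$\mathbb E\big[u(y)^2e^{-\|y-x\|^2/(2\kappa\sigma^2)}\big]=R^{d-1}\big(u(x)^2+R^2\sigma^2\|\nabla u\|^2\big).\tag{13}$$

**Part (i).** Since $\rho\le\|y-x\|$, (13) yields
$$Q(u)\ge(2R^{d-3}-1)\,\mathbb E[u(x)^2/\sigma]+(2R^{d-1}-1)\|\nabla u\|^2\,\mathbb E\sigma.$$
For $d\le3$, the first coefficient is at least $1$ and the second exceeds $-1$. The spread condition then gives $Q(u)>0$ for every $u\ne0$.

**Part (ii).** Let $d\ge4$ and $\sigma=1$. Take a fine grid $\mathcal X_0$ in a large cube of $\mathcal P$, with at least ten points, covariance at least $2I$, and $\mathbb Ee^{-2\rho^2}\ge0.9$. Add one point $Te_1\in\mathcal P$, and give all points equal weight. The new cloud $\mathcal X$ has covariance at least $I$, so it is spread.

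For this cloud, $\mathbb Ee^{-2\rho^2}\ge0.9\cdot\frac{10}{11}>\frac12$. By (12), the critical value satisfies $\kappa<1/4$, and hence $2R^{d-3}\le2/\sqrt5<1$. Moreover,
$$\tfrac12=\mathbb Ee^{-\rho^2/(2\kappa)}\le|\mathcal X|\,\kappa^{(d-1)/2},$$
so $\kappa$ is bounded away from zero independently of $T$.

Take $u(y)=y_1$ and let $T\to\infty$. Samples centered on $\mathcal X_0$ contribute $O(1)$ to $Q(u)$. For samples centered at $Te_1$, we have $\rho=\|y-Te_1\|$ except with probability $O(e^{-cT^2})$. By (13),
$$Q(u)=\frac{T^2}{|\mathcal X|}(2R^{d-3}-1)+O(1),$$
which is negative for large $T$. The second derivative in $\alpha$ is positive, so the Hessian is indefinite. ∎
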